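# Which step sizes make the stability assumption of two time-scale stochastic approximation redundant?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two time-scale stochastic approximation runs two coupled noisy recursions with step sizes $a_n=o(b_n)$. Its basic convergence theorems assume that the iterates are bounded ("stable"), and otherwise treat all admissible step sizes alike. We determine exactly which pairs of step sizes make this assumption redundant.

The noise may be a finite controlled Markov chain with many stationary distributions. The fast limit is exponentially stable. The slow limit is only assumed to have a global attractor and to be $L$-Lipschitz outside a ball. All such systems are stable if and only if
$$\sum_n a_n\big(\sqrt{b_n}+\ell_n\big)\,e^{2L(a_0+\dots+a_{n-1})}<\infty,$$
where $\ell_n$ is a local average of $a_n/b_n$. The standard pairs $(1/n,\ n^{-2/3})$ and $(1/(1+n\ln n),\ 1/n)$ therefore guarantee stability exactly when $L<1/6$ and $L<1/2$, respectively. If the fast limit is only globally asymptotically stable, no pair of step sizes guarantees stability, even with one-way coupling and no noise.

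## 1 Brief Introduction and Organization

Karmakar [1, Chapter 2] and Karmakar and Bhatnagar [2] prove convergence of two time-scale stochastic approximation with controlled Markov noise. Like Borkar [3], they assume
$$\sup_n(\|\theta_n\|+\|w_n\|)<\infty\quad\text{a.s.}\tag{S}$$
In [1, Chapter 4], (S) is replaced by a tightness condition when the coupling is one-way. Tightness is then verified with a Lyapunov function for the special step sizes $1/(n\ln^p n)$. This suggests a question that, to our knowledge, has not been asked: *can the pair of step sizes alone ensure (S), and if so, which pairs do?*

The known stability criteria restrict the vector fields instead. The criterion of Borkar and Meyn [5] asks that a scaling limit at infinity be stable. It was extended to two time scales in [6], and Mahadevan, Chen, Liu and Zhang [7] treat two time scales with Markov noise. Vidyasagar [8] uses Lyapunov functions and martingale convergence. We assume neither a scaling limit nor a Lyapunov function, and our condition is necessary as well as sufficient.

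Several ingredients come from earlier work.

- Benaïm [9] and Benaïm and Hirsch [10] showed that bounded iterates with rapidly decreasing steps are shadowed by a solution of the limiting o.d.e. We use their idea of running the dynamics backwards.
- Our averaging lemma is a quantitative form of the occupation measure argument of Borkar [4].
- Controlling the fast iterate by a running maximum of the slow one appears in [7].
- The error $\sqrt{b_n}+a_n/b_n$ is familiar from finite-time analysis [11]. It is also known that a Lipschitz nonlinearity can pass fast fluctuations on to the slow iterate [12].

Section 2 gives the assumptions and states the criterion. Section 3 proves its two directions. Section 4 shows that the assumption on the fast limit cannot be relaxed to asymptotic stability. Section 5 concludes.

## 2 Background, Problem Definition, and Assumptions

### 2.1 Definition and Notation

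We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Set-valued maps have non-empty compact convex values, and their Lipschitz constants refer to the Hausdorff metric.

A compact set $\mathcal A$ is a *global attractor* of $\dot x\in G(x)$ if, for each bounded set $B$ and each $\eta>0$, there is a time after which all solutions started in $B$ stay within $\eta$ of $\mathcal A$. A globally asymptotically stable equilibrium of a Lipschitz o.d.e. has this property.

The *defect* of an absolutely continuous path $x$ is $\Gamma(t)=\operatorname{dist}(\dot x(t),G(x(t)))$. We use Filippov's theorem [13, Theorem 10.4.1] in the following form.

**Lemma 1.** *Let $0<r\le\infty$. Suppose that for each $t\in[0,T]$ the map $G$ is $\Lambda$-Lipschitz on the closed ball of radius $r$ about $x(t)$. Put $\chi(t)=\int_0^te^{\Lambda(t-t')}\Gamma(t')\,dt'$. If $\chi(T)<r$, there is a solution $y$ with $y(0)=x(0)$ and $\|y(t)-x(t)\|\le\chi(t)$ on $[0,T]$.*

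If $G$ is $\Lambda$-Lipschitz and $x$ moves linearly from $x_0$ to $x_1$ in time $\sigma$, its integrated defect is at most
$$\operatorname{dist}(x_1-x_0,\ \sigma G(x_0))+\Lambda\sigma\|x_1-x_0\|.\tag{1}$$

### 2.2 Problem Definition

Let $\alpha_n=(\theta_n,w_n)\in\mathbb R^d\times\mathbb R^{d'}$, with $\alpha_0$ deterministic, and
$$\theta_{n+1}=\theta_n+a_n\big[h(\alpha_n,Z^{(1)}_n)+M^{(1)}_{n+1}\big],$$
$$w_{n+1}=w_n+b_n\big[g(\alpha_n,Z^{(2)}_n)+M^{(2)}_{n+1}\big].$$
All processes are adapted to a filtration $(\mathcal F_n)$. We assume the following for $i=1,2$ and some constant $K$.

**(A1)** The states $Z^{(i)}_n$ and the controls $A^{(i)}_n$ take finitely many values, and
$$P(Z^{(i)}_{n+1}=y\mid\mathcal F_n)=p^{(i)}(y\mid Z^{(i)}_n,A^{(i)}_n,\alpha_n).$$
The controls are otherwise arbitrary.

**(A2)** The maps $h$ and $g$ are Lipschitz in $\alpha$.

**(A3)** $\mathbb E[M^{(i)}_{n+1}\mid\mathcal F_n]=0$ and $\mathbb E[\|M^{(i)}_{n+1}\|^2\mid\mathcal F_n]\le K(1+\|\alpha_n\|^2)$.

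**(A4)** The step sizes are deterministic, positive and non-increasing, with $\sum a_n=\sum b_n=\infty$, $\sum(a_n^2+b_n^2)<\infty$ and $a_n/b_n\to0$.

For a probability $\nu$ on state–control pairs, define its imbalance by
$$B^{(i)}_\alpha\nu(y)=\sum_u\nu(y,u)-\sum_{z,u}\nu(z,u)\,p^{(i)}(y\mid z,u,\alpha).$$
The set of ergodic occupation measures is $D^{(i)}(\alpha)=\{\nu:B^{(i)}_\alpha\nu=0\}$.

**(A5)** For all values of the arguments,
$$|p^{(i)}(y\mid z,u,\alpha)-p^{(i)}(y\mid z,u,\alpha')|\le K\frac{\|\alpha-\alpha'\|}{1+\|\alpha\|},\qquad \operatorname{dist}(\nu,D^{(i)}(\alpha))\le K\|B^{(i)}_\alpha\nu\|.$$

*Remark 1.* If the kernel does not depend on $\alpha$, then (A5) holds with no ergodicity assumption. Indeed, by Hoffman's theorem [14], the distance to a non-empty polyhedron is at most a constant times the violation of its constraints.

(A5) also holds if the kernel is a Lipschitz function of $\alpha/(1+\|\alpha\|)$ and gives some fixed state probability at least $\eta>0$. To see this, disintegrate $\nu$ into a state law and a policy. The transition matrix of that policy contracts total variation by the factor $1-\eta$. Hence the state law is within $\|B_\alpha\nu\|_{\ell^1}/\eta$ of the stationary one.

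### 2.3 Assumptions on the limiting inclusions

Write $\nu f(\alpha)=\sum_{z,u}\nu(z,u)f(\alpha,z)$, and set
$$\hat h(\alpha)=\{\nu h(\alpha):\nu\in D^{(1)}(\alpha)\},\qquad \hat g(\alpha)=\{\nu g(\alpha):\nu\in D^{(2)}(\alpha)\}.$$

**(A6)** There is a Lipschitz map $\lambda$ such that, for every $\theta$, every solution of $\dot w\in\hat g(\theta,w)$ satisfies
$$\|w(t)-\lambda(\theta)\|\le Ke^{-t/K}\|w(0)-\lambda(\theta)\|.$$

Fix $L>0$ and put $H(\theta)=\hat h(\theta,\lambda(\theta))$.

**(B$_L$)** The map $H$ is $L$-Lipschitz outside some ball, and $\dot\theta\in H(\theta)$ has a global attractor $\mathcal A$.

*Remark 2.* Assumptions (A1), (A5) and (A6) are stronger than their counterparts in [1], and (S) is dropped. Only the reduced field $H$ is constrained by $L$. The Lipschitz constants of $h$, $g$ and $\lambda$, and the size of the noise, are arbitrary.

Define the two clocks and the lag by
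$$t_n=\sum_{i<n}a_i,\qquad s_n=\sum_{i<n}b_i,\qquad \ell_n=\sum_{i\le n:\ s_n-s_i\le1}a_i .$$
Thus $\ell_n$ is the slow time that passes during one unit of fast time. Let
$$\Sigma(L)=\sum_na_n\big(\sqrt{b_n}+\ell_n\big)e^{2Lt_n}.$$

**Theorem 1 (Stability and convergence).** *Assume (A1)–(A6) and (B$_L$). If $\Sigma(L)<\infty$, then (S) holds. Moreover, almost surely, $\operatorname{dist}(\theta_n,\mathcal A)\to0$ and $w_n-\lambda(\theta_n)\to0$.*

**Theorem 2 (Converse).** *Assume (A4) and $\Sigma(L)=\infty$, and let $\eta>0$. There is a system with $d=2$ and $d'=1$ that satisfies (A1)–(A6) and (B$_L$) and has*
$$P(\|\theta_n\|\to\infty)\ge1-\eta.$$
*It has no Markov noise, and its fast o.d.e. is linear. Its slow o.d.e. is globally $L$-Lipschitz and has a globally asymptotically stable equilibrium.*

**Corollary 1.** *A pair satisfying (A4) ensures (S) for every system satisfying the other assumptions if and only if $\Sigma(L)<\infty$. In particular, indexing from $n=1$:*

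| $a_n$ | $b_n$ | (S) is ensured |
|---|---|---|
| $c/n$ | $n^{-\beta}$, $\frac12<\beta<1$ | iff $2cL<\min(\beta/2,\ 1-\beta)$ |
| $1/(1+n\ln n)$ | $1/n$ | iff $L<1/2$ |
| $1/(1+n\ln n)$ | $n^{-2/3}$ | for every $L$ |
| $n^{-\beta'}$ | $n^{-\beta}$, $\frac12<\beta<\beta'<1$ | for no $L$ |

*Proof.* The first claim combines the two theorems. In every row $\ell_n\asymp a_n/b_n$. In the first row $e^{t_n}\asymp n^c$, in the next two $e^{t_n}\asymp\ln n$, and in the last $e^{t_n}$ grows faster than every power of $n$. ∎

*Remark 3.* In the first row the best choice is $\beta=2/3$, which gives $cL<1/6$. The two sample pairs in [1, Chapter 1] thus have thresholds $1/6$ and $1/2$. Combining the slow step of one with the fast step of the other works for every $L$.

Each system of Theorem 2 converges when it is run with this mixed pair. So Theorem 1 cannot follow from any criterion that treats all pairs in (A4) alike.

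## 3 Main Results

The series has a simple meaning. The slow recursion follows its inclusion with relative error $\sqrt{b_n}+\ell_n$. The iterates can reach size $e^{Lt_n}$. Tracing an error back to time zero can enlarge it by a second factor $e^{Lt_n}$.

### 3.1 Proof of stability and almost sure convergence

Throughout, $C$ is a deterministic constant that may change from line to line and does not depend on the time indices. Let $\mathbf 1_z$ be the unit vector at state $z$. Define the bounded martingale differences
$$\xi^{(i)}_{n+1}=\mathbf 1_{Z^{(i)}_{n+1}}-p^{(i)}(\cdot\mid Z^{(i)}_n,A^{(i)}_n,\alpha_n).$$

**Lemma 2 (Averaging).** *The maps $\hat h$, $\hat g$ and $H$ are globally Lipschitz, and $\hat g(\theta,\lambda(\theta))=\{0\}$.*

*Let $(c,f,i)$ be $(a,h,1)$ or $(b,g,2)$. On every sample path, for every $\alpha$, and with all sums over $m\le n<m'$,*
$$\operatorname{dist}\Big(\sum c_nf(\alpha_n,Z^{(i)}_n),\ \Big(\sum c_n\Big)\hat f(\alpha)\Big)\le C(1+\|\alpha\|)\Big(c_m+\Big\|\sum c_n\xi^{(i)}_{n+1}\Big\|\Big)+C\sum c_n\|\alpha_n-\alpha\|.\tag{2}$$

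*Proof.* We drop the index $i$. By (A2) and (A5), every probability $\nu$ satisfies
$$\operatorname{dist}(\nu f(\alpha),\hat f(\alpha))\le C(1+\|\alpha\|)\|B_\alpha\nu\|.\tag{3}$$
For $\nu\in D(\alpha')$, the right side is at most $C\|\alpha-\alpha'\|$. Together with (A2), this gives the Lipschitz claims.

Let $v\in\hat g(\theta,\lambda(\theta))$. The path $\lambda(\theta)+tv$ has defect $O(t)$. By Lemma 1, some solution from $\lambda(\theta)$ is within $O(t^2)$ of it. That solution is constant by (A6), so $v=0$.

For (2), let $\sigma=\sum c_n$, and let $\nu$ be the empirical law of $(Z_n,A_n)$ with weights $c_n/\sigma$. Then
$$\sigma B_\alpha\nu=\sum c_n(\mathbf 1_{Z_n}-\mathbf 1_{Z_{n+1}})+\sum c_n\xi_{n+1}+\sum c_n\big[p(\cdot\mid Z_n,A_n,\alpha_n)-p(\cdot\mid Z_n,A_n,\alpha)\big].$$
Since $c_n$ is non-increasing, summation by parts bounds the first sum by $2c_m$. By (A5), the last sum has norm at most $C\sum c_n\|\alpha_n-\alpha\|/(1+\|\alpha\|)$. Now apply (3), and use (A2) to replace $f(\alpha,Z_n)$ by $f(\alpha_n,Z_n)$. ∎

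Fix an integer $T\ge\max(2,2b_0)$ with $Ke^{-T/(2K)}\le1/4$. Cut the indices into windows
$$W_j=\{n:jT\le s_n<(j+1)T\}=[m_j,m_{j+1}).$$
The fast length $\sum_{W_j}b_n$ lies in $[T/2,2T]$. Put
$$\tau_j=t_{m_j},\qquad \epsilon_j=\tau_{j+1}-\tau_j,\qquad \beta_j=\sqrt{b_{m_j}},\qquad \delta_j=\beta_j+\epsilon_j.$$
By (A4), $\delta_j\to0$. Define the random variables
$$R_j=1+\|\alpha_{m_j}\|,\qquad V_j=\|w_{m_j}-\lambda(\theta_{m_j})\|,$$
$$N_j=R_j\Big(b_{m_j}+\max_n\Big\|\sum_{i=m_j}^{n-1}b_i\xi^{(2)}_{i+1}\Big\|\Big)+\max_n\Big\|\sum_{i=m_j}^{n-1}b_iM^{(2)}_{i+1}\Big\|+\max_n\|\theta_n-\theta_{m_j}\|,$$
where the maxima are over $m_j\le n\le m_{j+1}$.

Given $\mathcal F_{m_j}$, the conditional $L^2$ norm of $1+\|\alpha_n\|$ grows by a factor of at most $1+Cb_n$ per step. It is therefore at most $CR_j$ on the window. Since $\sum_{W_j}b_n^2\le2T\beta_j^2$, the inequalities of Doob and Minkowski give
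$$\mathbb E[N_j^2\mid\mathcal F_{m_j}]\le C\delta_j^2R_j^2.\tag{4}$$

**Lemma 3 (Faster time scale).** *For all $j$ beyond a deterministic index, on every sample path,*
$$\max_{m_j\le n\le m_{j+1}}\|w_n-\lambda(\theta_{m_j})\|\le C(V_j+N_j),\tag{5}$$
$$V_{j+1}\le\tfrac12V_j+CN_j.\tag{6}$$

*Proof.* Write $\theta=\theta_{m_j}$. Apply (2) at $\alpha=(\theta,\lambda(\theta))$, where $\hat g=\{0\}$ and $1+\|\alpha\|\le CR_j$. For $m_j\le n<n'\le m_{j+1}$ this gives
$$\|w_{n'}-w_n\|\le CN_j+C\sum_{i=n}^{n'-1}b_i\|w_i-\lambda(\theta)\|.$$
The discrete Gronwall inequality yields (5). Substituting (5) back,
$$\|w_{n'}-w_n\|\le CN_j+C(s_{n'}-s_n)V_j.\tag{7}$$

Let $\gamma\in(0,1)$, and let $j$ be so large that $b_{m_j}\le\gamma$. Split $W_j$ into at most $2T/\gamma+1$ consecutive blocks, each of fast length at most $2\gamma$.

On a block $[n,n')$ of fast length $\sigma$, apply (2) at $\alpha=(\theta,w_n)$. By (5), $1+\|\alpha\|\le C(R_j+N_j)$. The factor that multiplies $1+\|\alpha\|$ in (2) is bounded both by $C$ and by $2N_j/R_j$. So the first term on the right of (2) is at most $CN_j$. Using (7) for the second term,
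$$\operatorname{dist}(w_{n'}-w_n,\ \sigma\hat g(\theta,w_n))\le CN_j+C\sigma\gamma V_j.$$

Interpolate $w$ linearly between the ends of the blocks, on the fast clock. By (1) and (7), the total defect of this path for $\hat g(\theta,\cdot)$ is at most $C(N_j/\gamma+\gamma V_j)$, with $C$ independent of $\gamma$.

Lemma 1 gives a solution from $w_{m_j}$ that ends within $C(N_j/\gamma+\gamma V_j)$ of $w_{m_{j+1}}$. By (A6) and the choice of $T$, it also ends within $V_j/4$ of $\lambda(\theta)$. Fix $\gamma$ with $C\gamma\le1/4$. Since $\|\lambda(\theta_{m_{j+1}})-\lambda(\theta)\|\le CN_j$, we obtain (6). ∎

The next lemma concerns only the step sizes. For $j\ge1$ put
$$\Delta_j=\sum_{i=0}^j(3/4)^{j-i}\delta_i,\qquad \kappa_j=(\epsilon_{j-1}+\epsilon_j)\Delta_j.$$

**Lemma 4.** *If $\Sigma(L)<\infty$, then $\sum_j\delta_j^2<\infty$ and $\sum_j\kappa_je^{2L\tau_j}<\infty$.*

*Proof.* The window $W_j$ is a union of $T$ sets of the form $J=\{n:l\le s_n<l+1\}$. Each satisfies $(\sum_Ja_n)^2\le2\sum_Ja_n\ell_n$. Hence $\epsilon_j^2\le2T\sum_{W_j}a_n\ell_n$, and
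$$\sum_j\epsilon_j^2e^{2L\tau_j}<\infty.\tag{8}$$
By monotonicity, $\beta_j^2\le\sum_{W_{j-1}}b_n^2$. This proves the first claim.

Since $\epsilon_j\to0$, we have $e^{3L(\tau_j-\tau_i)}\le C(5/4)^{j-i}$ for $i\le j$. Therefore
$$(3/4)^{j-i}\le C\,(15/16)^{j-i}e^{-3L(\tau_j-\tau_i)}.\tag{9}$$
Split $\delta_i=\epsilon_i+\beta_i$ in the second series. By (9), the terms with $\epsilon_i$ contribute at most
$$C\sum_{i\le j}(15/16)^{j-i}\big[(\epsilon_{j-1}+\epsilon_j)e^{L\tau_j}\big]\big[\epsilon_ie^{L\tau_i}\big].$$
This is finite by (8) and the Cauchy–Schwarz inequality.

For the terms with $\beta_i$, let $\varphi(t)=\sqrt{b_n}$ on $[t_n,t_{n+1})$. This function is non-increasing and $\int_0^\infty\varphi(t)e^{2Lt}dt<\infty$. Hence $\sum_{l\ge0}\varphi(l)e^{2Ll}<\infty$.

We have $\beta_i\le\varphi(\lfloor\tau_i\rfloor)$. So if $\lfloor\tau_j\rfloor=k$, then (9) gives
$$\sum_{i\le j}(3/4)^{j-i}\beta_i\le C\sum_{l\le k}\varphi(l)e^{-3L(k-l)}.$$
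The sum of $\epsilon_{j-1}+\epsilon_j$ over all $j$ with $\lfloor\tau_j\rfloor=k$ is at most $C$. The contribution is therefore at most $C\sum_k\sum_{l\le k}\varphi(l)e^{2Ll}e^{-L(k-l)}<\infty$. ∎

Let $\bar\theta$ be the piecewise linear path with nodes $\bar\theta(\tau_j)=\theta_{m_j}$, and let $\Gamma$ be its defect for $H$.

**Lemma 5 (Slower time scale).** *If $\Sigma(L)<\infty$, then $\mathbb E\int_0^\infty e^{Lt}\Gamma(t)\,dt<\infty$.*

*Proof.* By (1), the integral of $\Gamma$ over $[\tau_j,\tau_{j+1}]$ is at most $C\rho_j$, where
$$\rho_j=\operatorname{dist}\big(\theta_{m_{j+1}}-\theta_{m_j},\ \epsilon_jH(\theta_{m_j})\big)+\epsilon_j\|\theta_{m_{j+1}}-\theta_{m_j}\|.$$
All these variables are square integrable, so only large $j$ matter. Apply (2) at $(\theta_{m_j},\lambda(\theta_{m_j}))$ and use (5):
$$\rho_j\le CR_j\Big(a_{m_j}+\Big\|\sum_{W_j}a_n\xi^{(1)}_{n+1}\Big\|\Big)+\Big\|\sum_{W_j}a_nM^{(1)}_{n+1}\Big\|+C\epsilon_j(V_j+N_j).$$
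The first two terms have $L^2$ norm at most $C\sqrt{a_{m_j}\epsilon_j}\,\|R_j\|_2$. The window $W_{j-1}$ contains at least $\beta_{j-1}^{-2}$ indices, so $a_{m_j}\le\epsilon_{j-1}\beta_{j-1}^2$. Together with (4), this gives
$$\|\rho_j\|_2\le C(\epsilon_{j-1}+\epsilon_j)\big[(\delta_{j-1}+\delta_j)\|R_j\|_2+\|V_j\|_2\big].\tag{10}$$

By (B$_L$), there is $C_0\ge1$ such that $\|v\|\le L(C_0+\|\theta\|)$ for all $\theta$ and all $v\in H(\theta)$. Let
$$Q_j=\max_{i\le j}\big\|\,C_0+\|\theta_{m_i}\|\,\big\|_2 .$$
Then $\|R_j\|_2\le C(Q_j+\|V_j\|_2)$. By (4) and (6), for large $j$,
$$\|V_{j+1}\|_2\le\tfrac34\|V_j\|_2+C\delta_jQ_j.$$
Iterating gives $\|V_j\|_2\le C\Delta_jQ_j$. Since $\Delta_j$ is bounded, (10) becomes $\|\rho_j\|_2\le C\kappa_jQ_j$.

The definition of $\rho_j$ now yields
$$Q_{j+1}\le(1+L\epsilon_j+C\kappa_j)Q_j.$$
As $\sum\kappa_j<\infty$, it follows that $Q_j\le Ce^{L\tau_j}$. Hence $e^{L\tau_j}\|\rho_j\|_2\le C\kappa_je^{2L\tau_j}$, which is summable by Lemma 4. ∎

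**Proof of Theorem 1.** By (4) and Lemma 4, $\sum_j\mathbb E(N_j/R_j)^2<\infty$. So almost every sample path has $N_j/R_j\to0$ and $\int_0^\infty e^{Lt}\Gamma(t)\,dt<\infty$. Fix such a path.

Suppose first that $\|\bar\theta(t)\|\to\infty$. Choose $t'$ so large that $\int_{t'}^\infty e^{Lt}\Gamma(t)\,dt<1$ and that $H$ is $L$-Lipschitz on the unit ball about $\bar\theta(t)$ for every $t\ge t'$.

For $t''>t'$, apply Lemma 1 to $-H$ and to the reversed path $\bar\theta(t''-\cdot)$ on $[0,t''-t']$, with $r=1$. Reversing time again gives a solution of the slow inclusion that starts within distance $1$ of $\bar\theta(t')$ and equals $\bar\theta(t'')$ after time $t''-t'$. Since $\mathcal A$ attracts that unit ball uniformly, $\operatorname{dist}(\bar\theta(t''),\mathcal A)\to0$ as $t''\to\infty$. This is a contradiction.

Hence $\bar\theta$ visits some ball $B$ at arbitrarily large times. Enlarge $B$ to contain the unit neighbourhood of $\mathcal A$. Given $\eta\in(0,1)$, choose $T_\eta>0$ such that solutions from $B$ stay within $\eta/2$ of $\mathcal A$ from time $T_\eta$ on.

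For large $t$, Lemma 1 with the global Lipschitz constant of $H$ gives a solution from $\bar\theta(t)$ that stays within $\eta/2$ of $\bar\theta$ on $[t,t+2T_\eta]$. If $\bar\theta(t)\in B$, then on $[t+T_\eta,t+2T_\eta]$ the path $\bar\theta$ is within $\eta$ of $\mathcal A$, and so lies in $B$. Iterating this, and then letting $\eta\to0$, proves $\operatorname{dist}(\bar\theta(t),\mathcal A)\to0$.

In particular, $(\theta_{m_j})$ is bounded, so $N_j=o(1+V_j)$. Then (6) gives $V_j\to0$, and hence $N_j\to0$. The definition of $N_j$ and (5) extend the conclusions to the indices inside the windows. ∎

### 3.2 Proof of instability

We build a planar field in which the positive $x$-axis is a track of alternating *ramps* and *gates*. On the first half of a ramp $x$ grows exponentially, and throughout the ramp $y$ is squeezed towards $0$. Solutions of the o.d.e. eventually arrive too low to pass a gate, and fall into a return lane. A small upward push lets the iterates pass every gate.

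Given $X_1>0$ and radii $r_k\ge2$, put
$$c_k=X_k+r_k+2,\qquad X_k'=c_k+r_k+2,\qquad X_{k+1}=X_k'+4r_k^2+2.$$
Ramp $k$ is $[X_k,X_k']$, and gate $k$ is $[X_k',X_{k+1}]$. Let $\omega(x)$ be the smaller of $1$ and the distance from $x$ to the set of all these endpoints. Write $[y]_r=\max(-r,\min(y,r))$ and $I_k=\{c_k\}\times[-3,\infty)$. Define
$$G(x,y)=\begin{cases}0,&x\le X_1,\\ {[-y]_{\omega(x)}},&x\text{ in a ramp},\\ -\min\{\omega(x),\ (2r_k^{-2}-y)^+\},&x\text{ in gate }k,\end{cases}$$
$$F_1(x,y)=\max\Big\{[y+4]_1,\ \sup_k\big(r_k-\operatorname{dist}((x,y),I_k)\big)\Big\},$$
$$F_2(x,y)=\min\{G(x,y),\ \max(y+2,-1)\}.$$

On the quadrant $\mathcal Q=\{x\le0,\ y\le-5\}$ these formulas give $(-1,-1)$. There we add the term
$$\tfrac14\big(\min(\tilde x,2\tilde y),\ \min(\tilde y,2\tilde x)\big),\qquad \tilde x=-x,\quad \tilde y=-5-y,$$
which vanishes on $\partial\mathcal Q$. Call the resulting field $F$.

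For $y\ge-1$ we have $F_2=G$. For $y\ge-3$ we have
$$F_1(x,y)=u(x):=\max\Big\{1,\ \sup_k(r_k-|x-c_k|)\Big\}.$$

**Lemma 6.** *The field $F$ is $1$-Lipschitz, and $(-4,-9)$ is a globally asymptotically stable equilibrium. The second claim still holds if we add to $F_2$ a Lipschitz function that vanishes both for $y\le-1$ and for all large $x$.*

*Proof.* The field is continuous, and outside $\mathcal Q$ each component is $1$-Lipschitz. The plane splits into polygonal regions of four kinds.

- Where $y\ge-3$ and $|x-c_k|\le r_k-1$ for some $k$, $F_1$ depends only on $x$ and $F_2$ only on $y$.
- In the rest of $\{y\ge-3\}$, $F_1=1$.
- In $\{y\le-3\}\setminus\mathcal Q$, $F_2=-1$.
- In $\mathcal Q$, both components are $\frac12$-Lipschitz.

So $F$ is $1$-Lipschitz on each region, and hence on the plane.

*Solutions in $\mathcal Q$.* The quadrant is forward invariant. In it, $\dot{\tilde x}\ge1-\tilde x/4$ and $\dot{\tilde y}\ge1-\tilde y/4$, so eventually $\tilde x,\tilde y\ge3$. From then on, $\dot{\tilde x}=1-\tilde x/4$ if $\tilde x\le6$, and $\dot{\tilde x}\le-1/2$ otherwise. The same holds for $\tilde y$. Thus $(\tilde x,\tilde y)\to(4,4)$, and this equilibrium is linearly stable.

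*Solutions that reach $y\le-3$.* Suppose such a solution never enters $\mathcal Q$. Then $\dot y=-1$ forever. Once $y\le-5$, we have $F_1=-1$ on each line $x=X_k$, so $x$ is bounded above. Only finitely many $I_k$ then affect $F_1$, and none does when $y$ is very negative. So eventually $\dot x=-1$, and the solution enters $\mathcal Q$, a contradiction.

*No solution stays in $y>-3$.* Such a solution has $\dot x=u(x)\ge1$. It leaves the support of any added term and crosses all later ramps and gates. There $y^+$ is non-increasing.

Crossing $|x-c_k|\le r_k+1$ takes time $2\ln r_k+4$, during which $\frac{d}{dt}y^+=-\min(y^+,1)$. Hence eventually $y\le1$. At the end of the next full ramp, say ramp $k$, we have $y\le r_k^{-2}$.

In gate $k$ the solution then spends time $4r_k^2$ with $\omega=1$ and $\dot y\le-r_k^{-2}$. So $y$ falls below $-3$, a contradiction. ∎

Now consider the pushed recursion
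$$\vartheta_{n+1}=\vartheta_n+a_n[F(\vartheta_n)+(0,e_n)],\qquad \vartheta_0=0,\quad e_n\ge0.\tag{11}$$
Choose $n_0$ with $a_{n_0}\le1/2$. Set
$$X_1=t_{n_0}+1,\qquad C_*=2e^4\prod_{n\ge n_0}(1-a_n^2)^{-1}<\infty.$$
Define the deterministic sequence $x_0=0$, $x_{n+1}=x_n+a_nu(x_n)$, which tends to infinity. Let $n_k$ be the first index with $x_n\ge X_k+3$, and $n_k'$ the first index with $x_n>X_k'$. Neither $n_k$ nor $x_0,\dots,x_{n_k}$ depends on $r_k,r_{k+1},\dots$.

**Lemma 7.** *Suppose that, for every $k$,*
$$\sum_{n_k\le n<n_k'}a_ne_n\,e^{t_n-t_{n_k}}\ge C_*.\tag{12}$$
*Then $\vartheta_n=(x_n,y_n)$ with $y_n\ge0$ for all $n$.*

*Proof.* As long as the second coordinate is non-negative, the first coordinate equals $x_n$. To the left of $X_1$ we have $F_2=0$. On a ramp, $a_n\le1/2$ and
$$y_{n+1}\ge(1-a_n)y_n+a_ne_n\ge0.$$
In gate $k$ we have $F_2=0$ whenever $y\ge2r_k^{-2}$. By induction on $k$, it is therefore enough to show $y_{n_k'}\ge2r_k^{-2}$.

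On ramp $k$ we have $u(x)\le\max(1,X_k'-x)$, so $x_{n_k'}\le X_k'+1$. Since $u$ is $1$-Lipschitz, $\int_{x_n}^{x_{n+1}}dx/u(x)\ge\ln(1+a_n)$. Consequently
$$\sum_{n_k\le n<n_k'}\ln(1+a_n)\le\int_{X_k+3}^{X_k'+1}\frac{dx}{u(x)}=2\ln r_k+4.$$
It follows that $P_k:=\prod_{n_k\le n<n_k'}(1-a_n)\ge2r_k^{-2}/C_*$. Finally,
$$y_{n_k'}\ge P_k\sum_{n_k\le n<n_k'}a_ne_n\prod_{i=n_k}^n(1-a_i)^{-1}\ge P_kC_*\ge2r_k^{-2}.\qquad∎$$

**Proof of Theorem 2.** Multiplying $a_n$ by $L$ has the same effect as multiplying $h$ by $L$, so we may take $L=1$. With $\theta=(x,y)$, define
$$h(\theta,w)=F(\theta)+(0,|x-w|),\qquad g(\theta,w)=x-w.$$
Start at the origin and take $M^{(1)}=0$. Let $M^{(2)}_{n+1}$ be the first coordinate of $\theta_n$ times $\zeta_{n+1}$, where the $\zeta_n$ are independent fair signs. Then $\lambda(\theta)=x$ and $H=\{F\}$. By Lemma 6, all the assumptions hold for any choice of radii.

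Using the deterministic sequence $x_n$, define $v_0=0$ and
$$v_{n+1}=(1-b_n)v_n+a_nu(x_n)-b_nx_n\zeta_{n+1}.\tag{13}$$
Suppose (12) holds for all $k$ with $e_n=|v_n|$. By Lemma 7, $(\vartheta_n,\ x_n-v_n)$ then solves the two time-scale recursion, so $\|\theta_n\|\to\infty$. It remains to choose the radii so that (12) fails at stage $k$ with probability at most $\eta2^{-k}$.

Fix $r_1,\dots,r_{k-1}$. Provisionally make ramp $k$ infinite, by setting $u(x)=x-X_k-2$ for all $x\ge X_k+3$. Below, $c$ and $c'$ are positive constants that may depend on $k$. For $n\ge n_k$,
$$x_n\ge u(x_n)\ge\prod_{i=n_k}^{n-1}(1+a_i)\ge c\,e^{t_n}.$$
We claim that
$$\Xi:=\sum_na_ne^{t_n}|v_n|=\infty\quad\text{a.s.}\tag{14}$$

Take any $m\ge n_k$ with $b_m\le1/2$. Restarting (13) from $0$ at time $m$ changes $v_n$ by at most $|v_m|e^{-(s_n-s_m)}$. Also $\sum a_ne^{t_n-s_n}<\infty$, because $t_n=o(s_n)$. So $\{\Xi=\infty\}$ is a tail event of the signs, and we may assume $v_m=0$.

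With $\pi_{i,n}=\prod_{l=i+1}^{n-1}(1-b_l)$, we then have
$$\mathbb Ev_n=\sum_{i=m}^{n-1}a_iu(x_i)\pi_{i,n},\qquad Y_n:=v_n-\mathbb Ev_n=-\sum_{i=m}^{n-1}b_ix_i\pi_{i,n}\zeta_{i+1}.$$
For large $n$, consider the indices $i<n$ with $s_n-s_i\le1$. They satisfy $i\ge m$, $\pi_{i,n}\ge e^{-2}$ and $t_i\ge t_n-1$, and their steps $b_i$ sum to at least $1/2$. Keeping only these indices and using $b_i\ge b_n$, we get
$$\mathbb Ev_n\ge c'(\ell_n-a_n)e^{t_n},\qquad \|Y_n\|_2\ge c'\sqrt{b_n}\,e^{t_n}.$$

The variable $Y_n$ is symmetric, and $\mathbb EY_n^4\le3(\mathbb EY_n^2)^2$. The Paley–Zygmund inequality gives $P(Y_n\ge\frac12\|Y_n\|_2)\ge3/32$. Since $a_n=o(\sqrt{b_n})$, for large $n$,
$$P\Big(v_n\ge\tfrac{c'}4\big(\sqrt{b_n}+\ell_n\big)e^{t_n}\Big)\ge\tfrac3{32}.$$
If $\Xi$ were almost surely finite, we could choose $J$ with $P(\Xi>J)\le1/32$. Then
$$J\ge\mathbb E[\Xi;\ \Xi\le J]\ge\frac{c'}{64}\sum_{n\text{ large}}a_n\big(\sqrt{b_n}+\ell_n\big)e^{2t_n}=\infty,$$
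which is impossible. Kolmogorov's zero–one law now proves (14).

By (14), there is $N$ such that
$$\sum_{n=n_k}^Na_n|v_n|e^{t_n-t_{n_k}}\ge C_*$$
with probability at least $1-\eta2^{-k}$. Choose $r_k\ge\max(2,x_N)$. With this finite radius, the sequences $x_n$ and $v_n$ are unchanged up to time $N$, whatever the later radii are. Moreover $N<n_k'$. So (12) holds at stage $k$ with the required probability. ∎

## 4 Discussion on the assumptions: Relaxation of (A6)

The tracking theorem of [1, Chapter 4] treats a slow recursion that does not depend on the fast one. It assumes tightness, but needs only asymptotic stability of the fast o.d.e. One might hope that suitable step sizes remove the tightness assumption in this simpler setting. They do not.

**Theorem 3.** *For every pair satisfying (A4), there is a noiseless system*
$$\theta_{n+1}=\theta_n-\mu a_n\theta_n,\qquad w_{n+1}=w_n+b_ng(\theta_n,w_n)$$
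*on $\mathbb R\times\mathbb R^2$, with $\mu>0$ and $g$ globally Lipschitz, that has the following properties.*

1. *A single point is a globally asymptotically stable equilibrium of $\dot w=g(\theta,w)$ for every $\theta$.*
2. *From $(\theta_0,w_0)=(1,0)$ we have $\theta_n\to0$ and $\|w_n\|\to\infty$.*

*Proof.* Take $\mu=1/(2a_0)$. Then $\theta_n\downarrow0$ and $\theta_n\ge e^{-2\mu t_n}$. Since $t_n=o(s_n)$, we have $\sum b_n\theta_ne^{s_n}=\infty$.

Use the construction of Section 3.2 with $(b_n,s_n)$ in place of $(a_n,t_n)$, and with $e_n=\theta_n$. Since $n_k'\to\infty$ as $r_k\to\infty$, we can choose the radii one after another so that (12) holds for all $k$. By Lemma 7, $\vartheta_n=(x_n,y_n)$ with $y_n\ge0$ and $x_n\to\infty$.

Let $\psi$ interpolate the values $\psi(x_n)=2\theta_n$ linearly, with $\psi=2$ on $(-\infty,0]$. Its slopes have modulus at most $2\mu\sup_na_n/b_n$, and $\psi(x)\to0$ as $x\to\infty$. For $w=(x,y)$ define the Lipschitz map
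$$g(\theta,w)=F(w)+\big(0,\ \min\{\theta,\ \psi(x)-\theta,\ y+1\}^+\big).$$
For each fixed $\theta$, the added term vanishes for $y\le-1$ and for large $x$. So Lemma 6 gives the first property. At $(\theta_n,\vartheta_n)$ the added term equals $(0,\theta_n)$. Hence $w_n=\vartheta_n$, which gives the second. ∎

## 5 Conclusion

When the fast limit is exponentially stable uniformly in the slow variable, the series $\Sigma(L)$ decides whether the stability assumption can be dropped. The criterion covers every monotone pair of step sizes, including the critical cases. It is the same for finite controlled Markov noise as for independent noise. With only asymptotic stability of the fast limit, no pair works for all systems.

The pairs that ensure stability advance the slow clock slowly, and we make no claim about their rates of convergence. Two cases remain open: compact state spaces with merely continuous kernels, and fast dynamics whose exponential rate deteriorates as $\|\theta\|$ grows.
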